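# HOW LITTLE DOES THE TYPED-MEMORY RATE NEED? A TWO-LEMMA PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of Anonymous (2026) bounds the coverage lost by a typed memory whose blocks are recovered from a stream and whose directions are selected from $n$ probes. We derive it from two short lemmas, both proved here. One estimates a covariance error by applying Jensen's inequality to a Gaussian bilinear form. The other handles imperfect recovery by comparing eigenvalues. A single inequality then yields both the $n^{-1/2}$ and the $n^{-1}$ rate. No matrix concentration theorem or subspace perturbation theorem is used. The constants are explicit, and the factor $\kappa^2$ improves to $\kappa$. One hypothesis needs correction: with a pooled budget, gaps inside the blocks do not by themselves give the $n^{-1}$ rate. We give a counterexample, and prove that rate when either the pooled spectrum has a gap or the budget is allocated correctly.

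## 1 INTRODUCTION

**The problem.** A typed memory writes each item into one of $K$ orthogonal blocks and keeps $B$ directions in total. Proposition 6 of Anonymous (2026), hereafter *the source*, bounds its coverage loss by a constant multiple of

$$\nu\min\Big\{\sqrt{D/n},\ \kappa^2D/n\Big\}+\nu\sin^2\theta+\ell+\varepsilon. \tag{1}$$

Here $\nu$ is the normalized budget, $\kappa$ is the inverse relative eigengap, and $D$ is the largest effective rank of a block plus a confidence term. The quantities $\theta,\ell,\varepsilon$ measure block misalignment, leakage and misrouting.

**A running example.** Take two planes in $\mathbb R^4$ and a budget of two directions. The memory may recover tilted planes, write an item to the wrong plane, or spend both directions on one plane because of sampling noise. A proof has to account for all three errors.

**The challenge.** The source rotates the optimal subspace into the recovered blocks and bounds three losses separately. It relies on a principal-angle lemma, the Davis–Kahan theorem, and the covariance inequality of Koltchinskii & Lounici (2017), which was proved by generic chaining. A real simplification must reduce the work inside these ingredients too.

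**Our approach.** Projecting a block onto a tilted copy multiplies each eigenvalue by a number in $[\cos^2\theta,1]$. The lower endpoint supplies a good comparison subspace. The upper endpoint shows that moving away from this subspace costs coverage. For the sampling error $\Delta$, we use independent standard Gaussian vectors $g,h$. The $L^p$ norm of the scalar $g^\top\Delta h$ is at least $p/e$ times that of $\|\Delta\|_{\rm op}$, so scalar estimates suffice.

**Contributions.**

- We give a self-contained proof of (1), with $\kappa$ in place of $\kappa^2$ (Proposition 1; proof in Appendix C).
- We cover both the generating-block parameters in the source's statement and the routed-block parameters in its proof. In the latter setting the leakage term can be dropped (Corollary 1).
- We show why the eigengap hypothesis must account for the pooled budget (Proposition 2).

The argument builds on Vu & Lei (2013), Reiss & Wahl (2020), Zhivotovskiy (2024) and Bahmani (2025). Appendix B says what is taken from each.

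## 2 METHOD

Write $\langle A,A'\rangle=\operatorname{tr}(A^\top A')$. For a real random variable $\zeta$, let

$$\|\zeta\|_p=(\mathbb E|\zeta|^p)^{1/p},\qquad \|\zeta\|_{\psi_1}=\inf\{c>0:\mathbb Ee^{|\zeta|/c}\le2\}.$$

Both are norms for $p\ge1$, and both are monotone in $|\zeta|$.

### 2.1 Blocks, coverage and probes

Coverage is unchanged by scaling the target. We therefore take unit items $z_t\in\mathbb R^d$ with target shares $\omega_t\ge0$ summing to one, and target covariance $\Sigma=\sum_t\omega_tz_tz_t^\top$.

**Assumption 1 (Blocks).** Item $t$ lies in $U_{\tau(t)}$, one of $K$ mutually orthogonal generating subspaces. The recovered blocks $\widehat U_\tau$ are mutually orthogonal, with $\dim\widehat U_\tau=\dim U_\tau$. These blocks and the assignments $a_t\in\{1,\dots,K\}$ are fixed before the probes are drawn.

Let $\Pi_\tau$ project onto $\widehat U_\tau$. Let $\theta$ be the largest principal angle between any $U_\tau$ and its $\widehat U_\tau$, so that

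$$\|\Pi_\tau u\|\ge\|u\|\cos\theta\qquad(u\in U_\tau). \tag{2}$$

The misrouted and leaked shares are

$$\varepsilon=\sum_{t:\,a_t\ne\tau(t)}\omega_t,\qquad \ell=\sum_{t:\,a_t=\tau(t)}\omega_t\sum_{\tau\ne\tau(t)}\|\Pi_\tau z_t\|^2.$$

Put $\Sigma_\tau=\sum_{t:\tau(t)=\tau}\omega_tz_tz_t^\top$, viewed as an operator on $U_\tau$. Pool the eigenvalues of these operators as $\lambda_1\ge\lambda_2\ge\cdots$, remembering the block of each. For a budget $1\le B\le\sum_\tau\dim U_\tau$, the optimal selection $S^\star$ retains the first $B$. For $\delta\in(0,1)$ define

$$\Lambda=\mathcal C(S^\star)=\sum_{j\le B}\lambda_j,\qquad \nu=B\lambda_1\ge\Lambda,\qquad D=\max_{\tau:\,\Sigma_\tau\ne0}\frac{\operatorname{tr}\Sigma_\tau}{\|\Sigma_\tau\|_{\rm op}}+\log\frac K\delta\ \ge1.$$

A *typed projector* is a rank-$B$ orthogonal projector onto a direct sum of subspaces of the $\widehat U_\tau$. The dimensions of these subspaces form its *allocation*. The retained-content coverage and the loss of a typed projector $P$ are

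$$\mathcal C^{\rm rt}(P)=\langle P,M\rangle,\qquad \mathcal E(P)=\Lambda-\langle P,M\rangle,\qquad\text{where }M=\sum_t\omega_t\,\Pi_{a_t}z_tz_t^\top\Pi_{a_t}.$$

The matrix $M$ is block diagonal, and its blocks satisfy $M_\tau\preceq\Pi_\tau\Sigma\Pi_\tau$.

**Assumption 2 (Probes).** The probes are $n$ independent copies of a random matrix $X\succeq0$ with $\|u^\top Xu\|_{\psi_1}\le L\,u^\top\Sigma u$ for all $u$, where $L\ge1$. Routing splits a probe as $X=\sum_\tau X^\tau$, with $X^\tau\succeq0$ and $\mathbb EX^\tau=\sum_{t:a_t=\tau}\omega_tz_tz_t^\top$.

For $X=zz^\top$, the first condition says that $z$ is sub-Gaussian relative to its covariance, as the source's concentration step requires. The second spells out that routed probes sample the routed target. A probe may also be a sum of such terms, one for each item of a retrieved context.

The routed probe $Y=\sum_\tau\Pi_\tau X^\tau\Pi_\tau$ is positive semidefinite and block diagonal. Since $X^\tau\preceq X$,

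$$\mathbb EY=M,\qquad \|u^\top Yu\|_{\psi_1}\le L\,u^\top\Sigma u\quad\text{for }u\text{ in any }\widehat U_\tau. \tag{3}$$

We use only these properties of the i.i.d. matrices $Y_1,\dots,Y_n$.

The source's estimator keeps the $B$ largest pooled eigenvalues of the blocks of $\widehat M=n^{-1}\sum_iY_i$. Thus its projector $\widehat P$ maximizes $\langle P,\widehat M\rangle$ over typed projectors. Rescaling $\widehat M$ by a positive number does not affect this choice.

### 2.2 The end-to-end rate

**Definition 1 (Gap condition).** Fix $0<\gamma\le\lambda_1$ and set $\kappa=\lambda_1/\gamma$. A typed projector $P$ meets the *gap condition* if at least one of the following holds:

- **(G1)** Every eigenvalue retained by $S^\star$ exceeds every discarded eigenvalue by at least $\gamma$.
- **(G2)** This separation holds within each block, and $P$ has the same allocation as $S^\star$.

**Proposition 1 (End-to-end rate).** *Under Assumptions 1–2, put $x=120L\sqrt{D/n}$. With probability at least $1-\delta$,*

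$$\mathcal E(\widehat P)\le\nu x+2\Lambda\sin^2\theta+15L(\ell+\varepsilon).$$

*On the same event, $x$ may be replaced by $\min\{x,\kappa x^2\}$ whenever $\widehat P$ meets the gap condition.*

Since $\Lambda\le\nu$ and $\kappa\ge1$, this gives (1) with a constant depending only on $L$.

**Corollary 1 (Routed parameters).** *Suppose that the tail bound in (3) holds with $M$ in place of $\Sigma$. Compute $D$ and the gap condition from the blocks of $M\ne0$. Then, with probability at least $1-\delta$,*

$$\mathcal E(\widehat P)\le\nu\min\{x,\kappa x^2\}+\Lambda\sin^2\theta+\varepsilon,$$

*where only the branch $\kappa x^2$ requires the gap condition.*

## 3 COMPARISON WITH THE SOURCE

**Q1: Do the theorem's other assertions follow?** Yes.

- For typed $P$, the inequalities $M_\tau\preceq\Pi_\tau\Sigma\Pi_\tau$ give $\mathcal C^{\rm rt}(P)\le\langle P,\Sigma\rangle=\mathcal C(P)$. The bounds therefore hold for ordinary coverage too.
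- Orthogonality and (2) give $\sum_{\tau\ne\tau(t)}\|\Pi_\tau z_t\|^2\le\sin^2\theta$, so $\ell\le\sin^2\theta$.
- If $n_1$ separate probes are used to refine the blocks, condition on them and apply Proposition 1 to the other $n-n_1$.

The upper bounds of the source's Proposition 5 also follow. Take $\widehat U_\tau=U_\tau$, use eigenvectors of the $\Sigma_\tau$ as correctly routed items, and set $Y=\sum_\tau\Pi_\tau zz^\top\Pi_\tau$. Then (3) holds with $M=\Sigma$ and $\theta=\ell=\varepsilon=0$. The flat case is $K=1$.

**Q2: Would within-block gaps alone suffice?** The source asks for a gap within each block and asserts that the empirical allocation is then correct, which is case (G2). However, eigenvalues from different blocks can change order. The running example shows that this can destroy the fast rate.

**Proposition 2 (Within-block gaps are insufficient).** *For every large $n$ there is an instance with $d=4$, $K=B=2$, $L=15$, exact recovery and within-block gaps at least $0.15$, for which $\mathcal E(\widehat P)=1/(2\sqrt n)$ with probability greater than $0.2$.*

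At $\delta=0.1$, the bound (1) would be $O(1/n)$ on these instances. Some correction to the hypothesis is therefore unavoidable.

**Q3: What has become simpler?** Table 1 compares our proof with the source and with the shortest alternatives we know for its steps.

*Table 1: Ingredients used in each step.*

| Step | Source | Shortest earlier alternatives | Here |
|---|---|---|---|
| Concentration | Koltchinskii–Lounici theorem | Entropy duality and truncated Gaussians (Zhivotovskiy); or symmetrization, Latała's moment theorem and anti-concentration (Bahmani) | Jensen and scalar exponential moments |
| Recovery | Rotation, principal-angle lemma, routing and leakage lemma | Those of the source | Eigenvalue comparison and an itemwise bound |
| Fast rate | Davis–Kahan and allocation stability | Curvature at the population optimum (Vu–Lei; Reiss–Wahl) | Curvature read from the same eigenvalue comparison |

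## 4 CONCLUSION

The typed-memory rate follows from a Gaussian moment comparison, an eigenvalue comparison, and the fact that the estimator maximizes empirical coverage. The slow rate needs no gap. The fast rate is linear in $\kappa$ under either (G1) or (G2).

## A Limitations and Scope

We prove the fast branch under Definition 1 because its literal within-block version is false. The slow branch needs no correction.

The recovery terms in Proposition 1 carry constants, as the source's $\lesssim$ permits. Corollary 1 gives coefficient one in the setting of the source's own proof.

As in the source, the bound measures the cost of a given recovery error and does not show that this error is small. The source's minimax lower bound and decay results are separate statements and are not treated here.

## B Related Work

**Covariance concentration.** The estimate in Lemma 1 is known. Up to constants and formulation, it is due to Koltchinskii & Lounici (2017) for rank-one samples and to Zhivotovskiy (2024, Theorem 1) for positive semidefinite samples. Zhivotovskiy already uses two independent smoothing vectors, and our estimate for fixed vectors is the standard Bernstein calculation that also appears there.

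The closest proof is that of Bahmani (2025, Theorem 3). It takes moments of a Gaussian quadratic form and recovers the operator norm through a resampling and anti-concentration argument. We keep the idea of Gaussian moments, but use a bilinear form, for which one conditional expectation recovers the norm. Comparing strong and weak moments by averaging over directions is classical (Gordon, 1969; see Latała & Nayar, 2020).

**Excess risk of PCA.** Combining empirical optimality with curvature is the method of Vu & Lei (2013, Section 4) and Reiss & Wahl (2020, Proposition 2.2). The latter already obtain both rates with a single inverse power of the gap, so the improvement from $\kappa^2$ to $\kappa$ comes from their method. The multiplicative eigenvalue comparison is an instance of Ostrowski (1959).

Lemma 2 joins these ideas. It gives approximate curvature for the routed objective from the gap of the original target, even when the routed covariance has no gap.

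## C Proofs

**Tools at a glance.** We use the spectral theorem with its min–max principle, elementary norm inequalities, the inequalities of Jensen and Markov, and Stirling's bound.

**Lemma 1 (Concentration).** *Let $Y_1,\dots,Y_n$ be independent copies of $Y\succeq0$, and let $1\le p\le n$ and $\lambda>0$. Suppose $\|u^\top Yu\|_{\psi_1}\le u^\top Hu$ for all $u$, where $0\preceq H\preceq\lambda I$ and $\operatorname{tr}H\le2\lambda p$. Then $\Delta=n^{-1}\sum_iY_i-\mathbb EY$ satisfies*

$$\Pr\big(\|\Delta\|_{\rm op}>60\lambda\sqrt{p/n}\big)\le e^{-p}.$$

*Proof.* Since $y^p\le(p/e)^pe^y$ for $y\ge0$, every random variable obeys

$$\|\zeta\|_p\le(p/e)\,(\mathbb Ee^{|\zeta|})^{1/p}. \tag{4}$$

*Fixed vectors.* Fix $g,h$ and put $c=\frac12(g^\top Hg+h^\top Hh)$. Positivity gives $|g^\top Yh|\le\frac12(g^\top Yg+h^\top Yh)$, so $\zeta=g^\top Yh/c$ has $\mathbb Ee^{|\zeta|}\le2$. For $|\sigma|\le1$, the exponential series gives

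$$\mathbb Ee^{\sigma\zeta}\le1+\sigma\mathbb E\zeta+\sigma^2\,\mathbb E(e^{|\zeta|}-1)\le e^{\sigma\mathbb E\zeta+\sigma^2}.$$

Take $\sigma=\pm\sqrt{p/n}$. Independence yields $\mathbb E\exp(\sqrt{pn}\,|g^\top\Delta h|/c)\le2e^p$, and (4) gives

$$\|g^\top\Delta h\|_p\le\sqrt{p/n}\,(g^\top Hg+h^\top Hh). \tag{5}$$

If $c=0$, then $g^\top Yh=0$ almost surely and (5) still holds.

*Gaussian vectors.* Now let $g,h$ be standard Gaussian vectors, independent of each other and of $\Delta$. Since $(1-y)^{-1/2}\le e^y$ on $[0,\frac12]$,

$$\mathbb Ee^{g^\top Hg/(4\lambda)}=\det\big(I-H/(2\lambda)\big)^{-1/2}\le e^{\operatorname{tr}H/(2\lambda)}\le e^p.$$

Hence $\|g^\top Hg\|_p\le4\lambda p$ by (4).

Given $\Delta$, choose a unit eigenvector $v$ whose eigenvalue is $\pm\|\Delta\|_{\rm op}$. Averaging $g^\top\Delta h$ over the components of $g$ and $h$ orthogonal to $v$ leaves $\pm\|\Delta\|_{\rm op}(g^\top v)(h^\top v)$. The last two factors are independent standard normals, each with $L^p$ norm at least $\sqrt{p/e}$. Jensen's inequality, followed by (5) conditionally on $g,h$, therefore gives

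$$\frac pe\,\big\|\,\|\Delta\|_{\rm op}\big\|_p\ \le\ \|g^\top\Delta h\|_p\ \le\ 8\lambda p\sqrt{p/n}.$$

Markov's inequality finishes the proof, since $8e^2<60$. □

For completeness, the normal moment bound follows from $\Gamma(y)\ge\sqrt{2\pi}\,y^{y-1/2}e^{-y}$ and $(1+1/p)^p\ge2$:

$$\mathbb E|g_1|^p=\frac{2^{p/2}}{\sqrt\pi}\,\Gamma\Big(\frac{p+1}2\Big)\ge\sqrt{\frac2e}\Big(\frac{p+1}e\Big)^{p/2}\ge\Big(\frac pe\Big)^{p/2}.$$

**Lemma 2 (Recovery and curvature).** *Under Assumption 1 there is a typed projector $Q$ such that*

$$\mathcal E(Q)\le\Lambda\sin^2\theta+\varepsilon,$$

*and every typed $P$ meeting the gap condition satisfies*

$$\tfrac\gamma2\|P-Q\|_F^2\le\mathcal E(P)+\varepsilon.$$

*Proof.* Let $N=\sum_\tau\Pi_\tau\Sigma_\tau\Pi_\tau$, which is what $M$ would be under correct routing. For any orthogonal projector $P$, item $t$ contributes a number in $[0,\omega_t]$ to each of $\langle P,M\rangle$ and $\langle P,N\rangle$. The two contributions agree unless $t$ is misrouted. Thus

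$$|\langle P,M-N\rangle|\le\varepsilon. \tag{6}$$

Consider $A=\Pi_\tau\Sigma_\tau^{1/2}$ as a map from $U_\tau$ to $\widehat U_\tau$. Block $\tau$ of $N$ is $AA^\top$, which has the same eigenvalues as $A^\top A$. By (2),

$$\cos^2\theta\;\Sigma_\tau\preceq A^\top A\preceq\Sigma_\tau.$$

By min–max, $N$ therefore has an orthonormal eigenbasis $(u_j)$ of $\bigoplus_\tau\widehat U_\tau$ with eigenvalues $\mu_j\in[\lambda_j\cos^2\theta,\lambda_j]$, where $u_j$ has the same block label as $\lambda_j$.

Let $Q$ project onto $u_1,\dots,u_B$. Then $\langle Q,N\rangle\ge\Lambda\cos^2\theta$, and (6) gives the first claim.

For the second, put $q_j=\|Pu_j\|^2\in[0,1]$. These numbers sum to $B$, so

$$\sum_{j\le B}(1-q_j)=\sum_{j>B}q_j=B-\langle P,Q\rangle=\tfrac12\|P-Q\|_F^2. \tag{7}$$

By (6) and $\mu_j\le\lambda_j$,

$$\mathcal E(P)+\varepsilon\ \ge\ \sum_{j\le B}\lambda_j(1-q_j)-\sum_{j>B}\lambda_jq_j.$$

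The two sums have the same total weight by (7). Under (G1), their difference is at least $\gamma$ times that weight. Under (G2), the weights balance within each block, so the same argument applies block by block. □

**Proposition 1 (proof).** If $n<D$, then $\min\{x,\kappa x^2\}\ge1$, and $\mathcal E(\widehat P)\le\Lambda\le\nu$ suffices. Assume $n\ge D$.

*Heavy blocks have little total mass.* Put $m_\tau=\langle\Pi_\tau,\Sigma\rangle$. Call block $\tau$ *heavy* if $m_\tau>2\lambda_1D$, and *light* otherwise. Items of type $\tau$ contribute at most $\operatorname{tr}\Sigma_\tau\le\lambda_1D$ to $m_\tau$. A heavy block thus gets at least half its mass from other types. If $J$ projects onto the sum of the heavy blocks, then

$$m:=\langle J,\Sigma\rangle\le2\sum_t\omega_t\sum_{\tau\ne\tau(t)}\|\Pi_\tau z_t\|^2\le2(\ell+\varepsilon). \tag{8}$$

*Concentration.* On each light block, apply Lemma 1 with $H=L\Pi_\tau\Sigma\Pi_\tau$, $\lambda=L\lambda_1$ and $p=D$. Except with probability $e^{-D}$,

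$$\|\widehat M_\tau-M_\tau\|_{\rm op}\le\lambda_1x/2.$$

Summing (3) over orthonormal bases of the heavy blocks gives $\|\langle J,Y\rangle\|_{\psi_1}\le Lm$. Independence and Markov's inequality then give

$$\Pr\big(\langle J,\widehat M\rangle>2Lm\big)\le2^ne^{-2n}\le e^{-D}.$$

When $m=0$, this probability is zero. There is one exceptional event per light block, and one more only if some block is heavy. Their union has probability at most $Ke^{-D}\le\delta$. Work outside it.

*Both rates.* Put $s=\frac12\|\widehat P-Q\|_F^2\le B$. Since $\langle\widehat P-Q,\widehat M\rangle\ge0$,

$$\mathcal E(\widehat P)-\mathcal E(Q)\le\langle\widehat P-Q,\widehat M-M\rangle.$$

The matrix $\widehat P-Q$ has rank at most $2B$, so its nuclear norm is at most $\sqrt{2B}\sqrt{2s}$. The light blocks therefore contribute at most $\lambda_1x\sqrt{Bs}$ to the right side. By positivity, the heavy blocks contribute at most $\langle J,\widehat M\rangle+\langle J,M\rangle\le3Lm$. Lemma 2 now gives

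$$\mathcal E(\widehat P)\le\lambda_1x\sqrt{Bs}+R,\qquad R:=\Lambda\sin^2\theta+\varepsilon+3Lm. \tag{9}$$

Using $s\le B$ gives $\mathcal E(\widehat P)\le\nu x+R$. Under the gap condition, the arithmetic–geometric mean inequality and Lemma 2 give

$$\lambda_1x\sqrt{Bs}\le\tfrac12\nu\kappa x^2+\tfrac12\gamma s\le\tfrac12\nu\kappa x^2+\tfrac12\big(\mathcal E(\widehat P)+\varepsilon\big).$$

Substituting in (9) yields $\mathcal E(\widehat P)\le\nu\kappa x^2+2R+\varepsilon$. Finally, (8) and $L\ge1$ give $2R+\varepsilon\le2\Lambda\sin^2\theta+15L(\ell+\varepsilon)$. □

**Remark 1.** Proposition 1 also holds if only $D$ is computed from the blocks of $M\neq0$. Items routed to $\tau$ then contribute $\operatorname{tr}M_\tau\le\lambda_1D$ to $m_\tau$. So (8) holds with the inner sum over $\tau\ne a_t$, and the rest is unchanged.

**Corollary 1 (proof).** Apply Proposition 1 to the target $M/\operatorname{tr}M$. Its items are the nonzero vectors $\Pi_{a_t}z_t$, normalized, and its routed probes are $Y_i/\operatorname{tr}M$. The generating blocks are now the $\widehat U_\tau$ themselves, so all recovery terms vanish. Multiplying back by $\operatorname{tr}M$ and using $\|M\|_{\rm op}\le\lambda_1$ gives

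$$\max_{P\text{ typed}}\langle P,M\rangle-\langle\widehat P,M\rangle\le\nu\min\{x,\kappa x^2\}.$$

By Lemma 2 for the original target, the maximum is at least $\Lambda-\Lambda\sin^2\theta-\varepsilon$. □

**Proposition 2 (proof).** Take the blocks $\operatorname{span}(e_1,e_2)$ and $\operatorname{span}(e_3,e_4)$, recovered and routed exactly. For $n\ge25$ put $\eta=1/(4\sqrt n)$, and give $e_1,\dots,e_4$ the shares

$$(0.4,\ \ 0.25-\eta,\ \ 0.25+\eta,\ \ 0.1).$$

Items of share zero may be added to make the stream as dense in the two planes as desired. A probe target $z$ is $e_j$, drawn according to these shares, times an independent random sign.

We have $(u^\top z)^2\le\|u\|^2\le10\,u^\top\Sigma u$ and $e^{2/3}<2$, so $L=15$ is valid. The optimum retains $e_1,e_3$, and both within-block gaps equal $0.15+\eta$.

Let $n_j$ count the draws of $\pm e_j$. With probability tending to one, $n_1$ is the largest count and $n_4$ the smallest. The difference $n_2-n_3$ is a sum of independent bounded variables, with mean $-\sqrt n/2$ and variance $n/2-1/4$. The central limit theorem gives

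$$\Pr(n_2>n_3)\longrightarrow\Phi(-1/\sqrt2)>0.23,$$

where $\Phi$ is the standard normal distribution function. When these events occur together, the estimator retains $e_1,e_2$ and loses exactly $2\eta=1/(2\sqrt n)$. □
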